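# UNIFORMLY CONDITIONED VARIABLE METRICS AND SHORT RECURSIONS FOR NORMAL MATRICES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

**1.1. Motivation.** This paper concerns the number of vectors that a conjugate gradient (CG) method must store to solve the nonsingular $N\times N$ system

$$A\underline x=\underline b,$$

when its inner product may depend on the initial guess but must stay uniformly equivalent to the Euclidean one. For normal matrices we determine this number up to logarithmic factors.

If the inner product matrix $B$ is fixed in advance, the theorem of Faber and Manteuffel [FaMa84, LiSt08] essentially confines a single short recursion to matrices with collinear eigenvalues. Multiple recursions also cover shifted unitary matrices [JaRe94] and, more generally, matrices whose adjoint is a rational function of low degree plus a matrix of low rank [BaMa00, BeMeVa17]. Without the low rank term, these are again essentially matrices with eigenvalues on a line or a circle [Li07].

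Barth and Manteuffel [BaMa94] showed that the biconjugate gradient (BCG) and quasi-minimal residual (QMR) methods escape these restrictions by using a metric $B(\underline x_0)$ that varies with the initial guess. The error of such a method is within a factor $\mathcal C(B)^{1/2}$ of the best Euclidean error. They therefore asked for classes of matrices and methods with

$$\mathcal C(B(\underline x_0))\le K\qquad\forall\,\underline x_0 .\tag{1.1}$$

The wider question of near-optimal short recursions is discussed in [Gr97, Ch. 6].

Let $s_K(A)$ be the least number of stored vectors with which (1.1) can be achieved, using one product with $A$ per step (Definition 2.1). For a finite set $\Sigma$ in the plane, put

$$\ell(\Sigma)=\max_{S\subseteq\Sigma,\ |S|\ge2}\ \frac{|S|\,\operatorname{sep}(S)}{\operatorname{diam}(S)},\tag{1.2}$$

where $\operatorname{sep}(S)$ is the least distance between two points of $S$. For a single point, put $\ell=1$. We prove that every nonsingular normal matrix with spectrum $\Sigma$ satisfies

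$$s_K(A)\ \ge\ \frac{\ell(\Sigma)}{36\sqrt K},\qquad\quad s_{1+\varepsilon}(A)\ \le\ C\,\varepsilon^{-3}\,\ell(\Sigma)\,\log_2^{19}(2N),\tag{1.3}$$

for $K\ge1$ and $0<\varepsilon\le1$, with an absolute constant $C$.

The number $\ell(\Sigma)$ measures how far $\Sigma$ is from being one-dimensional. Thus the algebraic condition of lying on a line gives way to a condition on size. For fixed $K>1$, polylogarithmically many vectors suffice for eigenvalues on an ellipse, a polygon or a Lipschitz graph. For every normal matrix $\sqrt N$ vectors suffice, up to logarithms, and the exponent $1/2$ is sharp. The upper bound extends to low rank perturbations of normal matrices.

These are existence results in exact complex arithmetic. The recursion coefficients are constructed from a spectral decomposition, and we do not claim a practical solver.

Section 2 reduces the problem to one about projectors. Sections 3 and 4 prove the two halves of (1.3). Section 5 gives convergence bounds and examples.

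**1.2. Notation.**

| | |
|---|---|
| $\mathcal K_n$ | Krylov subspace $\mathcal K_n(\underline r_0,A)=\mathrm{sp}\{\underline r_0,\dots,A^{n-1}\underline r_0\}$. |
| $d$ | Dimension of the maximal Krylov subspace. |
| $P_n$ | Euclidean orthogonal projector onto $\mathcal K_n$. |
| $\Vert\cdot\Vert,\ \mathcal C(\cdot)$ | Euclidean (operator) norm and condition number. |
| $[A,X],\ \partial(X)$ | The commutator $AX-XA$ and its rank. |
| $E(S)$ | Spectral projector of a normal matrix for its eigenvalues in $S$. |
| $L$ | $\log_2(2N)$. |
| $C$ | An absolute constant, which may change between occurrences. |

A matrix $X$ is *supported on* $\Gamma$ if $X=E(\Gamma)XE(\Gamma)$. Note that $\partial(X+Y)$ and $\partial(XY)$ are both at most $\partial(X)+\partial(Y)$.

## 2. A framework for short recursions.

**2.1. Variable metric methods.** Let $B$ be Hermitian positive definite (HPD). The method $\mathrm{CG}(B,A)$ minimizes the $B$-norm of the error $\underline e_n$ over $\underline x_n\in\underline x_0+\mathcal K_n$. Its steps are $\underline x_{n+1}=\underline x_n+\alpha_n\underline p_n$, where the direction vectors are $B$-orthogonal and $\mathrm{sp}\{\underline p_0,\dots,\underline p_{n-1}\}=\mathcal K_n$.

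**Definition 2.1.** The method has a *recursion of length $s$* if there are subspaces $\mathcal S_0=\mathrm{sp}\{\underline r_0\},\mathcal S_1,\dots,\mathcal S_{d-1}$ of dimension at most $s$, and vectors $\underline y_n\in\mathcal S_n$, such that

$$\underline p_{n+1}\in\mathcal S_{n+1}\subseteq\mathcal S_n+\mathrm{sp}\{A\underline y_n\},\qquad 0\le n\le d-2 .\tag{2.1}$$

We write $s_K(A)$ for the least $s$ such that every $\underline x_0$ admits an HPD matrix $B(\underline x_0)$, with $\mathcal C(B)\le K$, for which $\mathrm{CG}(B,A)$ has a recursion of length $s$.

Here $\mathcal S_n$ is the span of the vectors in storage, and the scalars are unrestricted. Both single and multiple recursions have this form. A three-term recursion, as in BCG, has length 2. QMR has length 4, since it stores two Lanczos vectors and two directions.

**2.2. Recursions and projectors.** A short recursion forces the projectors of the method to commute with $A$ up to low rank.

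LEMMA 2.2. *Suppose $\mathrm{CG}(B,A)$ has a recursion of length $s$. Restrict $A$ to $\mathcal K_d$, and let $\Pi$ be the $B$-orthogonal projector of $\mathcal K_d$ onto $\mathcal K_n$, $1\le n<d$. Then $\operatorname{rank}\Pi A(I-\Pi)\le 2s-1$ and $\partial(\Pi)\le2s$.*

*Proof.* By induction $\mathcal S_m\subseteq\mathcal K_{m+1}$. Since $\underline p_{m+1}\notin\mathcal K_{m+1}$, we have $\underline y_m\notin\mathcal K_m$, so the $\underline y_m$ are independent. Put

$$\mathcal F=\mathrm{sp}\{\underline p_n,\dots,\underline p_{d-1}\},\qquad\mathcal Y=\mathrm{sp}\{\underline y_n,\dots,\underline y_{d-2}\},\qquad\mathcal W=\mathcal S_n+A\mathcal Y .$$

Then $\dim\mathcal Y=\dim\mathcal F-1$ and $\dim\mathcal W\le\dim\mathcal F+s-1$. By (2.1), $\mathcal W$ contains $\mathcal S_m$ for all $m\ge n$, and hence contains $\mathcal F$ and $\mathcal Y$. So $\mathcal F\cap\mathcal Y$ has codimension at most $s$ in $\mathcal F$, and $A$ maps it into $\mathcal W$. It follows that $\dim(\mathcal F+A\mathcal F)\le\dim\mathcal F+2s-1$. This is the first claim, because $\mathcal F=\ker\Pi$.

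The second follows from

$$[A,\Pi]=(I-\Pi)A\Pi-\Pi A(I-\Pi),\tag{2.2}$$

in which the first term has rank one. □

For the converse, it is enough to find a good projector for each $n$ separately. The projectors need not be related to each other, and $A$ need not be normal.

THEOREM 2.3. *Suppose that for each $1\le n<d$ there is a projector $\Pi_n$ onto $\mathcal K_n$ with $\|\Pi_n-P_n\|\le\eta$ and $\partial(\Pi_n)\le t$. Let $q=\lceil\log_2d\rceil$. Then there is an HPD matrix $B$, with $\mathcal C(B)\le(1+\eta)^{4q}$, for which $\mathrm{CG}(B,A)$ has a recursion of length $1+q(t+3)$.*

*Proof.* Let the columns of $W$ be the orthonormal Arnoldi basis of $\mathcal K_d$, so that $AW=WH$ with $H$ unreduced upper Hessenberg. In this basis the restriction of $\Pi_n$ to $\mathcal K_d$ is $\begin{bmatrix}I&X_n\\0&0\end{bmatrix}$, with $\|X_n\|\le\eta$. The upper right block of the commutator gives

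$$\operatorname{rank}\,(H_{12}+X_nH_{22}-H_{11}X_n)\le t .\tag{2.3}$$

Bisect $\{1,\dots,d\}$ repeatedly, down to single indices. This takes $q$ generations. Let $J$ be one of the intervals, with halves $J^-$ and $J^+$, and let $n$ be the last index of $J^-$. Let $X$ be the part of $X_n$ in rows $J^-$ and columns $J^+$. Write $H_{-+}$ for $H(J^-,J^+)$, and similarly for the other blocks. Since $H$ is Hessenberg,

$$H_{-+}+XH_{++}-H_{--}X\tag{2.4}$$

agrees with a submatrix of the matrix in (2.3), except in its first row and last column.

Start with $G=H$ and treat the intervals one generation at a time, largest first. To treat $J$, apply the similarity that is $\begin{bmatrix}I&X\\0&I\end{bmatrix}$ on $J$ and the identity elsewhere. This replaces $G(J,J)$ by

$$\begin{bmatrix}G_{--}+XG_{+-}&\ \ G_{-+}+XG_{++}-G_{--}X-XG_{+-}X\\ G_{+-}&G_{++}-G_{+-}X\end{bmatrix}.$$

We claim that, just before this step, $G(J,J)$ agrees with $H(J,J)$ outside its first row and last column. The similarities are upper triangular, so $G$ remains unreduced Hessenberg and $G_{+-}$ is zero except in its upper right corner. Thus $XG_{+-}$ changes only a last column, and $G_{+-}X$ changes only a first row. The claim therefore passes from $J$ to both halves.

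By the claim, the new block $G_{-+}$ equals (2.4) minus a matrix of rank at most one, except in its first row and last column. So its rank is at most $t+3$. Later steps only multiply this block by invertible matrices.

At the end $G=THT^{-1}$, where $T$ is unit upper triangular and $\|T^{\pm1}\|\le(1+\eta)^q$. The upper right $n\times(d-n)$ block of $G$ is made up of parts of the blocks $G(J^-,J^+)$ for which $J$ contains both $n$ and $n+1$. There are at most $q$ such intervals, so its rank is at most $q(t+3)$.

Set $B=WT^*TW^*+(I-WW^*)$. Then $\mathcal C(B)\le(1+\eta)^{4q}$. The columns $\underline p_0,\dots,\underline p_{d-1}$ of $WT^{-1}$ are the direction vectors, and $G$ represents $A$ in this basis. Let $\hat\Pi_n$ be the $B$-orthogonal projector onto $\mathcal K_n$, with $\hat\Pi_0=0$, and put

$$\mathcal S_n=\mathrm{sp}\{\underline p_n\}+\mathrm{sp}\{\hat\Pi_nA\underline p_m:\ n\le m<d\}.$$

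Then $\dim\mathcal S_n\le1+q(t+3)$. The vector $\underline p_{n+1}$ is a combination of $A\underline p_n$, $\underline p_n$ and $\hat\Pi_nA\underline p_n$. Also, $\hat\Pi_{n+1}A\underline p_m$ differs from $\hat\Pi_nA\underline p_m$ by a multiple of $\underline p_n$. Hence (2.1) holds with $\underline y_n=\underline p_n$. □

## 3. A lower bound.

We use the following result of Bhatia, Davis, McIntosh and Koosis [BhDaMc83, BhDaKo89]. There is a function $\phi\in L^1(\mathbb C)$, with $\|\phi\|_1\le3$, such that

$$\int\phi(\tau)\,e^{-i\operatorname{Re}(\bar\tau\zeta)}\,d\tau=1/\zeta\qquad\text{for }|\zeta|\ge1,$$

where $d\tau$ is area measure. Its standard consequence is the next lemma.

LEMMA 3.1. *Let $A$ be normal, and suppose $E(\lambda)YE(\mu)=0$ whenever $|\lambda-\mu|<\delta$. Then $Y=[A,Z]$, where $\|Z\|\le3\|Y\|/\delta$ and $E(\lambda)ZE(\mu)=0$ whenever $E(\lambda)YE(\mu)=0$.*

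*Proof.* Take $Z=\delta^{-1}\int\phi(\tau)U_\tau YU_\tau^*\,d\tau$, with the unitary matrices $U_\tau=\sum_\lambda e^{-i\operatorname{Re}(\bar\tau\lambda)/\delta}E(\lambda)$. □

The initial residual comes from a case of Forster's scaling [Fo02].

LEMMA 3.2. *Let $A$ be an $m\times m$ diagonal matrix with distinct entries, and let $1\le n<m$. There is a vector $\underline r_0$ with positive entries for which every diagonal entry of $P_n$ equals $n/m$.*

*Proof.* Let $V$ be the $m\times n$ Vandermonde matrix of the eigenvalues, and put $\Phi(\tau)=\log\det(V^*\operatorname{diag}(e^{\tau_a})V)$ for $\tau\in\mathbb R^m$. All $n\times n$ minors of $V$ are nonzero. By the Cauchy–Binet formula,

$$\Phi(\tau)\ge\max_{|J|=n}\sum_{a\in J}\tau_a-\text{const}.$$

So $\Phi$ attains a minimum on the hyperplane $\sum\tau_a=0$, and its partial derivatives are equal there. These derivatives are the diagonal entries of $P_n$ for $\underline r_0=(e^{\tau_a/2})_a$, and their sum is $n$. □

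The following trace argument is in the spirit of Voiculescu's obstruction to small commutators [Vo79].

THEOREM 3.3. *Let $A$ be nonsingular and normal, with spectrum $\Sigma$. There is an initial guess such that, for every HPD matrix $B$, any recursion for $\mathrm{CG}(B,A)$ has length*

$$s\ \ge\ \frac{\ell(\Sigma)}{36\,\mathcal C(B)^{1/2}} .$$

*Proof.* We may assume $|\Sigma|\ge2$. Let $S$ attain the maximum in (1.2). Put $m=|S|$, $n=\lfloor m/2\rfloor$ and $\theta=n/m$. Choose one unit eigenvector for each point of $S$, restrict $A$ to their span, and take $\underline r_0$ from Lemma 3.2. This span is then $\mathcal K_d$.

The matrix $P_n-\theta I$ has zero diagonal and norm $1-\theta$. By Lemma 3.1 it equals $[A,Z]$, with $\|Z\|\le3(1-\theta)/\operatorname{sep}(S)$.

Let $\Pi$ be the projector of Lemma 2.2. Then $\|\Pi\|\le\mathcal C(B)^{1/2}$. Shifting $A$ by a point of $S$ gives $\|[A,\Pi]\|\le2\operatorname{diam}(S)\|\Pi\|$. Since $\Pi P_n=P_n$,

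$$n(1-\theta)=\operatorname{tr}\Pi(P_n-\theta I)=\operatorname{tr}[\Pi,A]Z\le2s\cdot2\operatorname{diam}(S)\,\mathcal C(B)^{1/2}\cdot\frac{3(1-\theta)}{\operatorname{sep}(S)} .$$

The result follows from $n\ge m/3$. □

## 4. Construction of the metric.

In Sections 4.1–4.3, $A$ is normal with spectrum $\Sigma$, and $\ell=\ell(\Sigma)$. We fix a subspace $\mathcal K$ whose orthogonal projector $P$ satisfies

$$\operatorname{rank}\,(I-P)AP\le k,\qquad k\ge1 .\tag{4.1}$$

Krylov subspaces satisfy this with $k=1$. In general $\partial(P)$ is large, and our task is to move $P$ slightly so that it becomes small. If $A$ is a multiple of the identity there is nothing to do, so we assume $|\Sigma|\ge2$.

**4.1. Separated blocks.** We first show that $P$ couples separated parts of the spectrum through only a few directions, however many eigenvalues lie in them or between them. The estimate is related to the Berger–Shaw inequality [BeSh73].

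LEMMA 4.1. *Let $S\subseteq\{|z-c|\le\rho\}$ and $T\subseteq\{|z-c|\ge2\rho\}$, with $\rho>0$. Then $E(S)PE(T)$ has at most $12k/\eta^2$ singular values greater than $\eta$.*

*Proof.* For $z\notin\Sigma$, the matrix $z-A$ maps $\{\underline x\in\mathcal K:A\underline x\in\mathcal K\}$ onto a subspace of codimension at most $k$ in $\mathcal K$. Hence $(I-P)(z-A)^{-1}P$ has rank at most $k$. Define

$$F=\frac1\rho\int_\rho^{2\rho}E(\{|z-c|<t\})\,dt,\qquad G=(I-P)FP .$$

Then $[F,P]=G-G^*$ and $E(S)[F,P]E(T)=E(S)PE(T)$. The nonzero singular values of $G-G^*$ are those of $G$, each taken twice. So it suffices to show that the number $m$ of singular values of $G$ greater than $\eta$ is at most $6k/\eta^2$.

Let the columns of $U$ and $V$ be the corresponding right and left singular vectors. They lie in $\mathcal K$ and $\mathcal K^\perp$, respectively. Work in coordinates in which $A=\operatorname{diag}(\lambda_a)$, and let $\underline u_a,\underline v_a$ be the rows of $U,V$. The matrix

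$$M(z)=V^*(z-A)^{-1}U=\sum_a\frac{\underline v_a^*\,\underline u_a}{z-\lambda_a}$$

has rank at most $k$. If $\Theta$ is the orthogonal projector onto its range, then $\operatorname{tr}M=\operatorname{tr}\Theta M$. For any $\sigma>0$, the terms with $|z-\lambda_a|\ge\sigma$ sum to a matrix of norm at most $1/\sigma$. Therefore

$$|\operatorname{tr}M(z)|\le\frac k\sigma+\sum_{|z-\lambda_a|<\sigma}\frac{\|\underline u_a\|\,\|\underline v_a\|}{|z-\lambda_a|}.$$

Write the projectors in $F$ as Cauchy integrals, and note that $\sum_a\|\underline u_a\|\|\underline v_a\|\le m$. Integrating over the annulus gives

$$m\eta\le\operatorname{tr}V^*FU\le\frac1{2\pi\rho}\iint_{\rho\le|z-c|\le2\rho}|\operatorname{tr}M(z)|\ \le\ \frac{3k\rho}{2\sigma}+\frac{m\sigma}\rho .$$

Now take $\sigma=\eta\rho/2$. □

**4.2. Merging blocks.** Adding many blocks of low rank would normally add up their commutator ranks. We avoid this by inserting small off-diagonal terms, so that the blocks share the factors of one commutator. We use repeatedly that a block matrix with $\|Z_{ij}\|\le w_{ij}=w_{ji}$ has norm at most $\max_i\sum_jw_{ij}$.

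The first lemma treats blocks on concentric rings.

LEMMA 4.2. *Let $M\ge4$. Let $\Gamma_1,\Gamma_2,\dots$ be disjoint nonempty subsets of $\Sigma$ such that $|\mu-c|\ge M^2|\lambda-c|$ for $\mu\in\Gamma_i$, $\lambda\in\Gamma_{i+1}$. Let $X_i$ be supported on $\Gamma_i$, with norm at most 1 and rank at most $t$. Then there is an $X$ supported on $\bigcup\Gamma_i$ with $\|X-\sum X_i\|\le8/M$ and $\partial(X)\le2t$.*

*Proof.* Shift so that $c=0$, and let $A_i$ be the restriction of $A$ to the range of $E(\Gamma_i)$. For $i<j$ we have $\|A_i^{-1}\|\|A_j\|\le M^{-2(j-i)}$. Write $X_i=F_iG_i^*$, where both factors have $t$ columns in that range and norm at most 1. Put

$$Y_{ij}=M^{i-j}AF_iG_j^*-M^{j-i}F_iG_j^*A .$$

Then $Y_{ii}=[A,X_i]$, and $\sum_{i,j}Y_{ij}$ has rank at most $2t$.

For $i<j$, the equation $[A,Z_{ij}]=Y_{ij}$ is solved by $Z_{ij}=\sum_{m\ge0}A_i^{-m-1}Y_{ij}A_j^m$, and $\|A_i^{-1}Y_{ij}\|\le2M^{i-j}$. For $i>j$ it is solved by $Z_{ij}=-\sum_{m\ge0}A_i^mY_{ij}A_j^{-m-1}$, and $\|Y_{ij}A_j^{-1}\|\le2M^{j-i}$. In both cases $\|Z_{ij}\|\le3M^{-|i-j|}$. Take $X=\sum X_i+\sum_{i\ne j}Z_{ij}$. □

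For blocks in general position we use a shifted grid, as in [Ar98]. Put

$$h=\lceil\log_2(2N^2)\rceil,\qquad g=4h .$$

Shift and scale $A$ so that $\operatorname{diam}\Sigma=1$ and $\Sigma\subseteq[0,1]^2$. Let $Q_*=[-u,2-u)\times[-v,2-v)$, with $(u,v)$ uniform in $(0,1)^2$. From now on, a *square* is $Q_*$ or one of its half-open dyadic subsquares. We write $|Q|$ for the side of $Q$, and $7Q$ for its concentric dilation by 7.

Two eigenvalues lie in different squares of side $\delta$ with probability at most $2|\lambda-\mu|/\delta$. For each pair, apply this to the least power of two $\delta\ge N^2|\lambda-\mu|$; pairs with $\delta\ge2$ need no condition. A union bound shows that $(u,v)$ can be fixed so that

$$\text{the smallest square containing distinct }\lambda,\mu\in\Sigma\text{ has side at most }2^h|\lambda-\mu| .\tag{4.2}$$

In particular, eigenvalues in different squares of side $\delta$ are at least $2^{-h}\delta$ apart.

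LEMMA 4.3. *Let $S_i$ be distinct squares, and let $\Gamma_i\subseteq7S_i$ be disjoint nonempty subsets of $\Sigma$. Suppose each $\Gamma_i$ is the intersection of $\Sigma$ with a union of squares of side $2^{-2g}|S_i|$. Let $X_i$ be supported on $\Gamma_i$, with $\|X_i\|\le2$ and $\partial(X_i)\le t$. Then for $0<\eta\le1$ there is an $X$ with*

$$\Big\|X-\sum X_i\Big\|\le\eta,\qquad\partial(X)\le C\,t\,\ell L^2/\eta .$$

*Proof.* Put $\delta_i=|S_i|$ and $w_{ij}=\sqrt{\delta_i\delta_j}/\operatorname{dist}(\Gamma_i,\Gamma_j)$ for $i\ne j$. By (4.2), $\operatorname{dist}(\Gamma_i,\Gamma_j)\ge2^{-3g}\max(\delta_i,\delta_j)$. Divide the indices into $O(L)$ groups, according to $\log_2\delta_i$ modulo $7g$ and the two integer grid coordinates of $S_i$ modulo 8.

Fix $i$, and consider the other indices $j$ in its group. If $\delta_j\ne\delta_i$, then $w_{ij}\le2^{-g/2}\le1/N$. The sets with $\delta_j=\delta_i$ are at mutual distance at least $\delta_i$, and each has diameter at most $10\delta_i$. Suppose the $m$th nearest of them is at distance $D$ from $\Gamma_i$. Choose one point from $\Gamma_i$ and one from each of the $m$ nearest. These points are $\delta_i$-separated and have diameter at most $32D$, so (1.2) gives $\delta_i/D\le32\ell/m$. Summing over the group,

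$$\sum_jw_{ij}\le33\,\ell L .$$

Split each group into $q=\lceil4000\,\ell L/\eta\rceil$ classes so as to minimize the total weight within classes, as in [Lo66]. Moving one index cannot decrease this total. So the sum of $w_{ij}$ over the class of $i$ is at most $33\ell L/q$.

Shifting $A$ by a point of $\Gamma_i$ gives $\|[A,X_i]\|\le40\delta_i$. Write $[A,X_i]=U_iV_i^*$, where both factors have $t$ columns in the range of $E(\Gamma_i)$ and norm at most $\sqrt{40\delta_i}$. For $i\ne j$ in the same class, Lemma 3.1 gives $Z_{ij}=E(\Gamma_i)Z_{ij}E(\Gamma_j)$ with

$$[A,Z_{ij}]=U_iV_j^*,\qquad\|Z_{ij}\|\le120\,w_{ij} .$$

Let $X$ be the sum of all the $X_i$ and all these $Z_{ij}$. Then $\|X-\sum X_i\|\le\eta$. Each class contributes $(\sum U_i)(\sum V_j)^*$ to $[A,X]$, which has rank at most $t$. There are $O(Lq)$ classes. □

**4.3. Almost commuting projectors.** We now cut $P$ into blocks to which these lemmas apply. The decomposition combines the interaction lists of the fast multipole method [GrRo87] with heavy paths [SlTa83]. The heavy paths make the result independent of how tightly the eigenvalues cluster.

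LEMMA 4.4. *For $0<\varepsilon\le1$ there is a matrix $\tilde P$ with $\|\tilde P-P\|\le\varepsilon$ and $\partial(\tilde P)\le Ck\ell\,\varepsilon^{-3}L^{14}$.*

*Proof.* The part $\sum_\lambda E(\lambda)PE(\lambda)$ commutes with $A$, and we keep it. We partition the ordered pairs of distinct eigenvalues into rectangles $S\times T$, and the rectangles into *layers*. The support of a rectangle is $\Sigma\cap(S\cup T)$. Rectangles containing no pair are discarded.

*Chains.* In each square that meets $\Sigma$, select a child containing the largest number of points of $\Sigma$. Start at $Q_*$, or at an unselected child that meets $\Sigma$, and follow selected children. This gives a chain $Q_0\supset Q_1\supset\cdots$ that shrinks to an eigenvalue $c$. Each square meeting $\Sigma$ is on exactly one chain.

The *level* of a chain is the number of unselected children on the path from $Q_*$ to $Q_0$. An unselected child holds at most half of its parent's points, so there are at most $L$ levels. Different chains of the same level have disjoint squares $Q_0$.

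The *rings* of a chain are

$$R_i=\Sigma\cap(Q_{ig}\setminus Q_{(i+1)g}),\quad i\ge0,\qquad R_\infty=\{c\}.$$

If $\mu\in R_i$ and $\lambda\in R_{i'}$ with $i'\ge i+2$, then (4.2) gives

$$|\mu-c|\ge2^{g-h-1}|\lambda-c|\ge64N^2|\lambda-c| .\tag{4.3}$$

Assign a pair to the chain on which its smallest common square $Q=Q_j$ lies. Put $i=\lfloor j/g\rfloor$ and $Q'=Q_{(i+2)g}$. Call the pair *far* if one of its points lies in $Q'$, and *near* otherwise. The far pairs of a chain are exactly the pairs in its rings whose indices differ by at least two.

*Far pairs.* Renumber the nonempty rings of a chain in order, starting from 0. Increase the number by 1 between adjacent rings and by 2 otherwise. All numbers are less than $2N$, and a pair is far exactly when its numbers differ by at least two.

If $b\ge a+2$, there is a unique dyadic interval $J$ of integers with $a$ in its left half $J^-$ and $b-1$ in its right half $J^+$. The far pairs are therefore partitioned by the rectangles $J^-\times(J^++1)$ and their transposes. By (4.3), Lemma 4.1 applies to each rectangle or to its transpose.

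Form layers by fixing the level of the chain, the length of $J$, the parity of the position of $J$ among intervals of that length, and the orientation. There are $O(L^2)$ such layers. Within one layer and one chain, the numbers used by different rectangles differ by at least two. By (4.3), their supports satisfy the hypothesis of Lemma 4.2 with $M=8N$.

*Near pairs.* For a near pair $(\lambda,\mu)$, let $S\ni\lambda$ and $T\ni\mu$ be the largest squares of equal side whose closures are disjoint. The closures of their parents meet, so $T\subseteq7S$ and $|\lambda-\mu|\le8|S|$. All pairs in $S\times T$ lead to the same $S$ and $T$, and have the same smallest common square $Q=Q_j$. By (4.2),

$$2|S|\le|Q|\le2^{h+3}|S| .$$

The near pairs among them form the rectangle $(S\setminus Q')\times(T\setminus Q')$. Lemma 4.1 applies to it, with the centre of $S$ and $\rho=|S|/\sqrt2$. Since $|Q'|\ge2^{-2g}|S|$, its support is cut out by squares of side $2^{-2g}|S|$.

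Form layers by fixing the level of the chain, $j$ modulo $2g$, the ratio $|Q|/|S|$, the coordinates of $S$ modulo 8, and the position of $T$ within $7S$. There are $O(L^3)$ such layers. Within one layer, different rectangles have different squares $S$, and their supports are disjoint. Indeed, if their squares $Q$ differ, then the sets $Q\setminus Q'$ are disjoint, because $Q_{j+2g}\subseteq Q'$. If their squares $Q$ agree, then the sets $7S$ are disjoint. So the supports satisfy the hypotheses of Lemma 4.3.

*Approximation.* Let $\nu\le CL^3$ be the total number of layers, and put $\eta=\varepsilon/(3\nu)$. If $\eta<1/N$, then $\tilde P=P$ already satisfies the claimed bound, since $\partial(P)\le N$. So assume $\eta\ge1/N$.

In each block of $P$, discard the singular values that are at most $\eta$. By Lemma 4.1, what remains has rank at most $t=\lfloor12k/\eta^2\rfloor$, and it has norm at most 1. The supports within a layer are disjoint, so this changes each layer by at most $\eta$.

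To a near layer, apply Lemma 4.3. In a far layer, first apply Lemma 4.2 to each chain. This changes the layer by at most $1/N\le\eta$. It leaves one matrix for each chain, supported on $\Sigma\cap Q_0$, with norm at most 2 and $\partial\le2t$. Then apply Lemma 4.3 with the squares $Q_0$.

Each layer is now replaced, with error at most $3\eta$, by a matrix with $\partial\le Ck\ell L^2\eta^{-3}$. Summing over the $\nu$ layers proves the lemma. □

The matrix $\tilde P$ need not be a projector. We correct this by subspace iteration, started from an invariant subspace of $A$ chosen by the maximal volume principle [GoTyZa97].

THEOREM 4.5. *Let $A$ be normal and let $\mathcal K$ satisfy (4.1). For $0<\varepsilon\le1$ there is a projector $\Pi$ onto $\mathcal K$ with*

$$\|\Pi-P\|\le\varepsilon,\qquad\partial(\Pi)\le Ck\ell\,\varepsilon^{-3}L^{15} .$$

*Proof.* Put $\eta=\varepsilon/20$ and $n=\dim\mathcal K$. If $\eta<1/N$, or if $n$ is $0$ or $N$, take $\Pi=P$. Otherwise take $\tilde P$ from Lemma 4.4 with $\|\tilde P-P\|\le\eta$. Let $\hat P$ be the spectral projector of $\tilde P$ for the disc $|z-1|<1/2$. The Cauchy integral gives

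$$\|\hat P-P\|\le\frac{2\eta}{1-2\eta}\le3\eta ,$$

so $\hat P$ has rank $n$. The matrix $R=I-\tilde P$ commutes with $\hat P$ and is within $1/5$ of $I-\hat P$. Hence $\|R\underline x\|\le\frac15\|\underline x\|$ on the range of $\hat P$, and $\|R\underline x\|\ge\frac45\|\underline x\|$ on its kernel.

Express a basis of the range of $\hat P$ in orthonormal eigenvectors of $A$, and choose $n$ rows whose determinant has maximal modulus. Let $\mathcal F_0$ be the span of the other $N-n$ eigenvectors. By Cramer's rule, the projector $\Pi_0$ onto the range of $\hat P$ along $\mathcal F_0$ has entries of modulus at most 1. Thus $\|\Pi_0\|\le N$, and

$$\mathcal F_0=\{\underline y-\Pi_0\underline y:\ \underline y\in\ker\hat P\}.$$

Let $j=\lceil L\rceil$ and $\mathcal F=R^j\mathcal F_0$. Then $\dim\mathcal F=N-n$. Each $\underline x\in\mathcal F$ has the form $\underline y+\underline z$, where $\hat P\underline y=0$ and $\|\underline z\|\le N4^{-j}\|\underline y\|\le\eta\|\underline y\|$. Therefore

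$$\|P\underline x\|\le4\eta\|\underline y\|,\qquad\|(I-P)\underline x\|\ge(1-5\eta)\|\underline y\|\ge\tfrac34\|\underline y\| .$$

So $\mathcal F$ is a complement of $\mathcal K$, and the projector $\Pi$ onto $\mathcal K$ along $\mathcal F$ satisfies $\|\Pi-P\|\le6\eta\le\varepsilon$.

Since $A\mathcal F_0\subseteq\mathcal F_0$, we have $A\mathcal F\subseteq\mathcal F+\operatorname{range}[A,R^j]$. By (2.2), $\partial(\Pi)\le k+j\,\partial(\tilde P)$. □

**4.4. The upper bound.**

THEOREM 4.6. *Let $A=A_0+F$ be nonsingular, where $A_0$ is normal with spectrum $\Sigma$. Let $0<\varepsilon\le1$. For every $\underline x_0$ there is an HPD matrix $B$, with $\mathcal C(B)\le1+\varepsilon$, for which $\mathrm{CG}(B,A)$ has a recursion of length at most*

$$C\,(1+\operatorname{rank}F)\,\varepsilon^{-3}\,\ell(\Sigma)\,L^{19}.$$

*Proof.* Each $\mathcal K_n(\underline r_0,A)$ satisfies (4.1) for $A_0$, with $k=1+\operatorname{rank}F$. Apply Theorem 4.5 to $A_0$ with tolerance $\eta=\varepsilon/(8L)$. Replacing $A_0$ by $A$ increases the rank of a commutator by at most $2\operatorname{rank}F$. So Theorem 2.3 applies, with $q\le L$ and $t\le Ck\ell\,\varepsilon^{-3}L^{18}$. Finally, $(1+\eta)^{4q}\le e^{\varepsilon/2}\le1+\varepsilon$. □

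Theorems 3.3 and 4.6 together prove (1.3).

## 5. Convergence bounds and examples.

**5.1. Convergence bounds.** With the metric of Theorem 4.6, $\|\underline e_n\|$ is within a factor $\sqrt{1+\varepsilon}$ of the least Euclidean error over $\underline x_0+\mathcal K_n$, at every step. There is a similar bound for residuals. When the number of steps is prescribed, the dimension $N$ also disappears from the length.

COROLLARY 5.1. *Let $A$ be nonsingular and normal, with spectrum $\Sigma$. Let $\underline x_0$, $1\le n<d$ and $0<\varepsilon\le1$ be given. There are directions $\underline p_0,\dots,\underline p_n$, generated as in (2.1) with length at most*

$$C\,\varepsilon^{-4}\min\{\ell(\Sigma),\sqrt n\}\,\log_2^{20}(2n/\varepsilon),$$

*and iterates $\underline x_{j+1}=\underline x_j+\alpha_j\underline p_j$, such that*

$$\|\underline r_j\|\le\sqrt{1+\varepsilon}\ \|\underline r_j^{\,\mathrm{GMRES}}\|,\qquad j\le n .$$

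*Proof.* First note that $\ell(\Sigma')\le3\sqrt{|\Sigma'|}$ for every finite set $\Sigma'$. This follows by comparing the areas of discs of radius $\operatorname{sep}(S)/2$ about the points of $S$ with that of a disc of radius $\frac32\operatorname{diam}(S)$.

The matrix Chernoff inequality [Tr12] has the following standard consequence. If $\sum\underline a_i\underline a_i^*=I_{n+1}$, there are weights $w_i\ge0$, at most $C\varepsilon^{-2}n\log(2n)$ of them nonzero, with $\|\sum w_i\underline a_i\underline a_i^*-I\|\le\varepsilon/8$.

Put $\underline z=A\underline r_0$, and apply this to the form $\|p(A)\underline z\|^2=\sum_\lambda|p(\lambda)|^2\|E(\lambda)\underline z\|^2$ on polynomials of degree at most $n$. We obtain a diagonal matrix $A'$ of order at most $C\varepsilon^{-2}n\log(2n)$, with spectrum in $\Sigma$, and a vector $\underline z'$. For these polynomials, $\|p(A')\underline z'\|^2$ equals $\|p(A)\underline z\|^2$ up to a factor $1\pm\varepsilon/8$.

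Apply Theorem 4.6 to $A'$ and $\underline z'$, with tolerance $\varepsilon/8$. The length is within the stated bound. The first $n$ relations (2.1) are relations among polynomials of degree at most $n$, so they hold also for $A$ with either starting vector, $\underline z$ or $\underline r_0$.

Transfer the metric to $\mathcal K_{n+1}(\underline z,A)$ by $p(A')\underline z'\mapsto p(A)\underline z$, and extend it by a suitable multiple of the identity. This gives a matrix $B$ with

$$\mathcal C(B)\le\frac{(1+\varepsilon/8)^2}{1-\varepsilon/8}\le1+\varepsilon .$$

If $\phi_j$ are the $B$-orthogonal polynomials, then $\underline p_j=\phi_j(A)\underline r_0$ are the directions of $\mathrm{CG}(A^*BA,A)$. That method minimizes $\|\underline r_j\|_B$. □

**5.2. Examples.** The matrices below are nonsingular. They are normal except in the last example.

*Curves.* Suppose $\Sigma$ lies on a curve whose length inside every disc of radius $\rho$ is at most $M\rho$. Each disc of radius $\operatorname{sep}(S)/2$ about a point of $S$ contains length at least $\operatorname{sep}(S)/2$. Hence $\ell(\Sigma)\le3M$, and

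$$s_{1+\varepsilon}(A)\le CM\varepsilon^{-3}L^{19}.$$

No smoothness is required.

The condition $\varepsilon>0$ is essential. Take $N\ge3$ distinct eigenvalues on the ellipse $\lambda=\lambda_0+aw+b/w$, where $|w|=1$ and $a>b>0$. Let $d=N$ and $n=\lceil N/2\rceil-1$. If $A^*p(A)\underline r_0=q(A)\underline r_0$ with $p,q$ of degree less than $n$, then the Laurent polynomial

$$(\bar\lambda_0+a/w+bw)\,p(\lambda)-q(\lambda)$$

has more than $2n$ zeros, and so vanishes identically. The substitution $w\mapsto b/(aw)$ fixes $\lambda$ but changes the first factor, so $p=0$. Thus $P_nA(I-P_n)$ has rank $n$, and Lemma 2.2 gives $s_1(A)\ge N/4$.

*The worst case.* We always have $\ell(\Sigma)\le3\sqrt N$, and a square grid of $N$ points has $\ell(\Sigma)\ge\sqrt{N/2}$. For fixed $K>1$, the largest value of $s_K(A)$ over normal matrices of order $N$ is therefore $N^{1/2+o(1)}$.

On the grid, Theorem 3.3 also gives one initial guess for which BCG and QMR, when they do not break down, have $\mathcal C(B)\ge N/C$. This holds for every left starting vector, and for every choice of the free diagonal factor in the metrics of [BaMa94].

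*Fractal spectra.* The Assouad dimension $\alpha$ of a compact set $\Omega$ is the infimum of those $\beta$ for which

$$|S|\le c_\beta\,(\operatorname{diam}S/\operatorname{sep}S)^\beta$$

holds for all finite $S\subseteq\Omega$ with $|S|\ge2$. If $\beta>\max(\alpha,1)$, then $\ell(S)=O(|S|^{1-1/\beta})$. If $1<\beta<\alpha$, there are arbitrarily large sets $S$ with $\ell(S)\ge|S|^{1-1/\beta}$. Suppose $0\notin\Omega$, and let $s_K(\Omega,N)$ be the largest $s_K(A)$ over normal matrices of order at most $N$ with spectrum in $\Omega$. Then (1.3) gives, for every $K>1$,

$$\limsup_{N\to\infty}\frac{\log s_K(\Omega,N)}{\log N}=1-\frac1{\max(\alpha,1)} .$$

*Diagonalizable matrices.* If $A=X\Lambda X^{-1}$ with $\Lambda$ diagonal, the map $B\mapsto X^*BX$ preserves recursions. So both bounds in (1.3) carry over to $A$. In the lower bound, $\sqrt K$ becomes $\mathcal C(X)\sqrt K$. The upper bound holds for $K=(1+\varepsilon)\,\mathcal C(X)^2$.

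## 6. Conclusion.

For normal matrices, the uniform bound (1.1) is governed by one geometric quantity. For fixed $K>1$, the least recursion length is $\ell(\Sigma)$ up to a constant and a power of $\log N$. In particular, a family of normal matrices admits uniformly conditioned variable metrics with recursions of polylogarithmic length if and only if $\ell(\Sigma)$ is polylogarithmic on that family.

Several questions remain. We have not tried to reduce the power of the logarithm. The lower bound concerns the metric, and does not exclude methods whose residuals are small although their metric is poorly conditioned. For general nonnormal matrices, Lemma 2.2 and Theorem 2.3 still apply, but we do not know what replaces $\ell(\Sigma)$. Finally, it would be valuable to compute coefficients for recursions of this kind during the iteration, from matrix-vector products and inner products alone.

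## REFERENCES

[Ar98] S. Arora, *Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems*, J. ACM, 45 (1998), pp. 753–782.

[BaMa94] T. Barth and T. Manteuffel, *Variable metric conjugate gradient methods*, 1994.

[BaMa00] T. Barth and T. Manteuffel, *Multiple recursion conjugate gradient algorithms. Part I: Sufficient conditions*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 768–796.

[BeMeVa17] B. Beckermann, C. Mertens and R. Vandebril, *On a fast Arnoldi method for BML-matrices*, arXiv:1702.00671, 2017.

[BeSh73] C. A. Berger and B. I. Shaw, *Selfcommutators of multicyclic hyponormal operators are always trace class*, Bull. Amer. Math. Soc., 79 (1973), pp. 1193–1199.

[BhDaKo89] R. Bhatia, C. Davis and P. Koosis, *An extremal problem in Fourier analysis with applications to operator theory*, J. Funct. Anal., 82 (1989), pp. 138–150.

[BhDaMc83] R. Bhatia, C. Davis and A. McIntosh, *Perturbation of spectral subspaces and solution of linear operator equations*, Linear Algebra Appl., 52/53 (1983), pp. 45–67.

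[FaMa84] V. Faber and T. Manteuffel, *Necessary and sufficient conditions for the existence of a conjugate gradient method*, SIAM J. Numer. Anal., 21 (1984), pp. 352–362.

[Fo02] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci., 65 (2002), pp. 612–625.

[GoTyZa97] S. A. Goreinov, E. E. Tyrtyshnikov and N. L. Zamarashkin, *A theory of pseudoskeleton approximations*, Linear Algebra Appl., 261 (1997), pp. 1–21.

[Gr97] A. Greenbaum, *Iterative Methods for Solving Linear Systems*, SIAM, Philadelphia, 1997.

[GrRo87] L. Greengard and V. Rokhlin, *A fast algorithm for particle simulations*, J. Comput. Phys., 73 (1987), pp. 325–348.

[JaRe94] C. Jagels and L. Reichel, *A fast minimal residual algorithm for shifted unitary matrices*, Numer. Linear Algebra Appl., 1 (1994), pp. 555–570.

[Li07] J. Liesen, *When is the adjoint of a matrix a low degree rational function in the matrix?*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 1171–1180.

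[LiSt08] J. Liesen and Z. Strakoš, *On optimal short recurrences for generating orthogonal Krylov subspace bases*, SIAM Rev., 50 (2008), pp. 485–503.

[Lo66] L. Lovász, *On decomposition of graphs*, Studia Sci. Math. Hungar., 1 (1966), pp. 237–238.

[SlTa83] D. D. Sleator and R. E. Tarjan, *A data structure for dynamic trees*, J. Comput. System Sci., 26 (1983), pp. 362–391.

[Tr12] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012), pp. 389–434.

[Vo79] D. Voiculescu, *Some results on norm-ideal perturbations of Hilbert space operators*, J. Operator Theory, 2 (1979), pp. 3–37.
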